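# Equal delays are the worst case for lead-lag controlled inverters, but not for second order controllers

Claude

*Autonomous unpublished manuscript*

**Abstract.** The delay robustness of an inverter controlled power network is defined with a separate measurement delay at every bus, but is commonly computed by giving all buses the same delay. This paper asks when the two values agree. We consider linearized swing networks with arbitrary topology and inertias, whose buses share one damping coefficient and one controller. For every tuning of the first order dynamic droop (iDroop) controller, we prove that equal delays are the worst case, even among time-invariant distributed delays. This gives the exact margin. The result does not extend to second order. For a fixed strictly positive real second order controller and identical buses, unequal delays can be strictly worse, and the margin is NP-hard to approximate within some constant factor. We also show that, for identical buses whose droop gain exceeds the damping and is not already $H_2$ optimal, iDroop can always improve both the delay margin and the delay-free $H_2$ norm of droop control.

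## I. Introduction

Inverters that provide frequency response act on delayed measurements. The delay comes from estimation, filtering and communication, so it differs from one device to the next. A useful margin must therefore cover every assignment of delays below a given bound. This is a demanding requirement, since unequal delays destroy the modal decomposition that makes large networks tractable.

Jiang, Pates and Mallada [1] define delay robustness in this way for the lead-lag controller iDroop [2]. Their Nyquist calculation, however, uses one common delay, and their formulas concern the two limits in which iDroop is a static gain. Later work includes a delay margin formula for simple decentralized controllers [3] and exact conditions for oscillator networks with a common delay [4]. Unequal delays are covered by convex hull criteria [5], [6]. These certify whole families of networks and can be conservative for a given one. For first order consensus, the margins for uniform and nonuniform constant delays are known to coincide [7], whereas robust stability of general systems with many delays is NP-hard [8]. To our knowledge, it has not been asked whether the dynamics of the inverter controller can make unequal delays worse than equal ones.

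In this paper we show that the answer depends on the order of the controller. We assume a common damping coefficient, a common controller and time-invariant delays. For every iDroop tuning, topology and inertia profile, the margin for independent delays equals the margin for a common delay (Theorem 1). For a certain passive second order controller the equality fails, and approximating the margin is NP-hard even though all buses are identical (Theorem 3). The special role of first order control is reminiscent of the extreme point theorems for interval plants [9], [10], which concern coefficient uncertainty.

The exact margin also settles a tradeoff raised in [1], where it is suggested that $H_2$ performance and delay robustness might not be jointly improvable when power disturbances dominate. For identical buses with droop gain above the damping, we show that they are. We also show that lead compensation increases the margin by a factor less than two, and that this constant is sharp (Theorem 2).

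## II. Preliminaries

### A. Power Network Model

*Bus and network dynamics.* We consider $n\ge2$ buses with phases $\theta\in\mathbb R^n$ that obey

$$M\ddot\theta+d\dot\theta+L\theta=p^{\rm inv}.$$

Here $M=\operatorname{diag}(M_i)$ with $M_i>0$, the damping is $d>0$, and $L$ is the weighted Laplacian of a connected network. Its eigenvalues are $0=\lambda_1<\lambda_2\le\dots\le\lambda_n$.

*Inverter dynamics.* The transfer function from $\dot\theta_i$ to $p_i^{\rm inv}$ is $-c(s)E_i(s)$, where

$$E_i(s)=\int e^{-st}\,d\mu_i(t)$$

and $\mu_i$ is a compactly supported probability measure on $[0,\infty)$. A unit mass at $\tau_i$ is a *point delay*. Other measures describe, for example, averaging windows.

We always assume that $c$ is real rational, proper and stable, with $\operatorname{Re}c(j\omega)>0$ for all real $\omega$. The main example is iDroop,

$$c(s)=\frac{\nu s+\delta a}{s+\delta},\qquad a>0,\quad \delta>0,\quad \nu\ge0, \tag{1}$$

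where $a$ is the droop gain, written $r_r^{-1}$ in [1]. This is a lead compensator if $\nu>a$, a lag compensator if $\nu<a$, and static droop control (DC) if $\nu=a$.

With $E=\operatorname{diag}(E_i)$, the network is called *stable* if

$$\Delta(s)=s^{-1}\det\big(Ms^2+dsI+L+sc(s)E(s)\big)$$

has no zero with $\operatorname{Re}s\ge0$. The factor $s^{-1}$ removes the uniform phase shift.

### B. Performance Measures

*Delay robustness.* As in [1], $\tau_{\rm rob}$ is the supremum of the $\tau$ for which the network is stable under all point delays $\tau_1,\dots,\tau_n\in[0,\tau]$. Allowing only equal point delays defines $\tau_{\rm com}$. Allowing all measures $\mu_i$ supported in $[0,\tau]$ defines $\tau_{\rm dis}$. Thus

$$\tau_{\rm dis}\le\tau_{\rm rob}\le\tau_{\rm com}.$$

*Measurement noise and power disturbances.* Let $M=mI$. Let $G$ be the delay-free map to $\dot\theta$ from white power disturbances and frequency measurement noise, with weights $k_p,k_\omega>0$. Put $\nu^*=-d+\sqrt{d^2+k_p^2/k_\omega^2}$. By [1, Theorem 2], for every $\delta>0$,

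$$\nu\in[\nu^*,a)\ \text{ or }\ \nu\in(a,\nu^*]\quad\Longrightarrow\quad\|G_{\rm iDroop}\|_{H_2}<\|G_{\rm DC}\|_{H_2}. \tag{2}$$

## III. Effect of Unequal Delays

We first derive conditions that any root on the imaginary axis must satisfy. We then show that, for iDroop, these conditions cannot be met below $\tau_{\rm com}$.

### A. Stability under Delays

For $\omega>0$ write $c(j\omega)=\rho e^{-j\beta}$ with $|\beta|<\pi/2$, and define

$$\Xi(\omega)=M-\frac{L}{\omega^2},\qquad V(\omega)=\frac{\rho^2-d^2}{\omega^2}.$$

Let $\xi_1(\omega)\le\dots\le\xi_n(\omega)$ be the eigenvalues of $\Xi(\omega)$. They are continuous and nondecreasing in $\omega$, and have positive limits as $\omega\to\infty$. We have $\Delta(j\omega)=0$ if and only if some unit vector $v$ satisfies

$$\big(dI+j\omega\Xi(\omega)\big)v=-c(j\omega)E(j\omega)v. \tag{3}$$

We call $(k,\omega)$ a *crossover* if $\xi_k(\omega)^2=V(\omega)$. Its *crossing delay* is

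$$t_k(\omega)=\frac{\pi-\beta-\arctan(\omega\xi_k/d)}{\omega}\in\Big(0,\frac{2\pi}{\omega}\Big). \tag{4}$$

**Lemma 1.** Each of the three margins is the infimum of the $\tau$ for which delays of the corresponding class, supported in $[0,\tau]$, give a solution of (3) with $\omega>0$. In particular, $\tau_{\rm com}$ is the infimum of the crossing delays, with $\inf\emptyset=\infty$.

*Proof.* We have $\Delta(0)=(d+c(0))\lambda_2\cdots\lambda_n\ne0$ for all delays. If $\operatorname{Re}s\ge0$ and $s\ne0$, the Hermitian part of $Ms+L/s+(d+c(s))I$ is at least $dI$. Hence the delay-free network is stable.

Since $\|E(s)\|\le1$ in the closed right half-plane, the zeros of $\Delta$ there lie in a disc that does not depend on the delays. Given destabilizing delays, scale them by a factor that increases from 0 to 1. By continuity of zeros, some factor produces a zero on the imaginary axis. This proves the first claim.

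For a common delay $t$, equation (3) is solvable exactly when $d+j\omega\xi_k=-\rho e^{-j(\beta+\omega t)}$ for some $k$. Comparing moduli gives a crossover, and (4) is the least $t\ge0$ that matches the arguments. ∎

For unequal delays we retain only two moments of $\Xi$. This idea goes back to Wielandt's study of sums of normal matrices [11]. For $\tau>0$ we always write $h=\omega\tau/2$, and we define

$$\Phi(\omega,\tau,\xi)=\omega\xi\sin(h+\beta)-d\cos(h+\beta)-\rho\cos h.$$

On $\Omega=\{\omega>0:\rho\ge d\}$ we also define

$$T(\omega)=\frac{\arccos(-d/\rho)-\beta}{\omega}.$$

**Lemma 2.** Let the unit vector $v$ solve (3), and put $\bar\xi=v^*\Xi v$. Then

$$v^*\Xi^2v\le V(\omega), \tag{5}$$

with equality for point delays. In particular $\omega\in\Omega$. For every $\tau>0$,

$$\Phi(\omega,\tau,\bar\xi)=\rho e_1,\qquad e_1:=2\sum_i|v_i|^2\!\int\sin\frac{\omega t}2\,\sin\frac{\omega(\tau-t)}2\,d\mu_i(t). \tag{6}$$

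If the delays are supported in $[0,\tau]$, then $\tau\ge T(\omega)$, and $e_1\ge0$ provided $h\le\pi$.

*Proof.* Taking norms in (3) gives $d^2+\omega^2v^*\Xi^2v=\rho^2\|Ev\|^2$, which proves (5). Multiplying (3) by $v^*$ gives

$$-(d+j\omega\bar\xi)=\rho\sum_i|v_i|^2\int e^{-j(\beta+\omega t)}\,d\mu_i(t). \tag{7}$$

Multiply by $e^{j(h+\beta)}$, take real parts and subtract $\rho\cos h$ to obtain (6). The sign of $e_1$ is clear from its formula.

Finally, the real part of (7) shows that $\cos(\beta+\omega t)\le-d/\rho$ for some $t\in[0,\tau]$. Since $|\beta|<\pi/2$, this forces $t\ge T(\omega)$. ∎

Applying (6) to the common delay $t_k$ shows that, at a crossover,

$$\Phi(\omega,\tau,\xi_k)=2\rho\sin\frac{\omega t_k}{2}\,\sin\frac{\omega(\tau-t_k)}2. \tag{8}$$

This is negative whenever $0<\tau<t_k$.

### B. Delay Robustness of iDroop

There are two regimes. In the first, higher frequencies are always more sensitive to delay.

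**Lemma 3.** Let $c$ be given by (1) with $\nu\ge\min(a,d)$. If $\omega\in\Omega$, then $[\omega,\infty)\subset\Omega$. Moreover, $T$ is decreasing on $\Omega$.

*Proof.* We have

$$\rho^2=\nu^2+\frac{(a^2-\nu^2)\delta^2}{\omega^2+\delta^2}. \tag{9}$$

Either $\nu\ge a$ and $\rho$ is nondecreasing, or $a>\nu\ge d$ and $\rho>d$ everywhere. This gives the first claim.

With $\chi=\arcsin(d/\rho)$,

$$\omega T(\omega)=\arctan\frac\delta\omega+\arctan\frac{\nu\omega}{a\delta}+\chi.$$

After division by $\omega$, the first two terms are decreasing. If $\nu\ge a$, then $\chi$ is nonincreasing. If $a>\nu\ge d$, then (9) gives $-\omega\rho'/\rho\le1-\nu^2/\rho^2\le\cos^2\chi$, so $\omega\chi'\le\sin\chi\cos\chi\le\chi$. In both cases $\chi/\omega$ is nonincreasing. ∎

For strong lag compensation, $\nu<d<a$, monotonicity fails: $T'$ tends to $+\infty$ as $\rho$ decreases to $d$. We replace it by a concavity property, which is the key step of the paper.

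**Lemma 4.** Let $c$ be given by (1) with $0\le\nu<a$, and fix $\tau>0$. The set $\{\omega>0:h+\beta<\pi\}$ is an interval $(0,\omega_\tau)$. On this interval,

$$H(\omega)=\frac{d\cos(h+\beta)+\rho\cos h}{\omega\sin(h+\beta)}$$

is a concave nondecreasing function of $u=\omega^{-2}$. Moreover, $V$ is a convex function of $u$.

*Proof.* Put $y=\omega^2$ and $\kappa=(a-\nu)\delta>0$, so that

$$\rho\cos\beta=\frac{\nu y+a\delta^2}{y+\delta^2},\qquad\rho\sin\beta=\frac{\kappa\omega}{y+\delta^2}.$$

With $y_l=(2\pi l/\tau)^2$, the partial fraction expansion of the cotangent gives

$$q(y):=\sqrt y\cot\frac{\tau\sqrt y}2=\frac2\tau-\frac4\tau\sum_{l\ge1}\frac{y}{y_l-y}.$$

Thus $q$ is decreasing and concave on $(-\infty,y_1)$, and tends to $-\infty$ at $y_1$. Also $q(-z^2)=z\coth(\tau z/2)>z$ for $z>0$. Define the concave function

$$P(y)=\nu y+a\delta^2+\kappa q(y),\qquad y<y_1.$$

Since $0<\beta<\pi/2$, the condition $h+\beta<\pi$ holds exactly when $y<y_1$ and $\sin(h+\beta)>0$. Now

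$$\rho\sin(h+\beta)=\frac{P(y)\sin h}{y+\delta^2},$$

and $P(0)>0$. The condition therefore defines an interval $J=(0,\omega_\tau^2)$ of values of $y$, on which $P>0$.

Let $R(y)=\nu(\nu+d)y+a(a+d)\delta^2$. Expanding the definition of $H$ gives $yH=(Rq-d\kappa y)/P$. Eliminating $q$ from the numerator gives

$$\kappa yH=R-\frac QP, \tag{10}$$

where

$$Q=(\nu y+a\delta^2)R+d\kappa^2y=(\nu^2y+a^2\delta^2)\big((\nu+d)y+(a+d)\delta^2\big).$$

We claim that $Q/P$ is convex on $J$. It is the supremum of the functions $Q/\ell$, where $\ell$ ranges over the tangent lines to $P$ at points of $J$. Each such line satisfies $\ell\ge P$ on $(-\infty,y_1)$, and it suffices to show that each $Q/\ell$ is convex on $J$.

If $\ell$ has nonpositive slope, then $Q$ and $1/\ell$ are positive, nondecreasing and convex on $J$. So is their product.

If $\ell$ has positive slope, then $\nu>0$. For $z=a\delta/\nu$ we get

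$$\ell(-z^2)\ge P(-z^2)>-\nu z^2+a\delta^2+\kappa z=0.$$

Hence the zero $y_0$ of $\ell$ lies to the left of $-z^2$. The zeros of $Q$ are $-z^2$ and $-\delta^2(a+d)/(\nu+d)\ge-z^2$, so $Q(y_0)>0$. Since $Q/\ell$ is an affine function plus $Q(y_0)/\ell$, it is convex on $J$. This proves the claim.

By (10), $F(y)=yH$ is concave, and so is its perspective $H=uF(1/u)$. Since $F(0^+)>0$, we have $H\to\infty$ as $u\to\infty$. A concave function with this property is nondecreasing.

Finally, (9) gives

$$V=(\nu^2-d^2)u+(a^2-\nu^2)\frac{\delta^2u^2}{1+\delta^2u},$$

which is convex. ∎

These lemmas lead to the main result.

**Theorem 1 (Equal delays are the worst case).** For every connected network, all inertias $M_i>0$, every common damping $d>0$ and every common iDroop controller (1),

$$\tau_{\rm dis}=\tau_{\rm rob}=\tau_{\rm com}.$$

If $\nu\ge\min(a,d)$, this value is $T(\bar\omega)$, where $\bar\omega$ is the largest $\omega\in\Omega$ with $\xi_1(\omega)=\sqrt{V(\omega)}$. In that case the value is infinite if no such $\omega$ exists.

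*Proof.* Suppose that delays supported in $[0,\tau]$, $\tau>0$, give a solution of (3) at frequency $\omega$. By Lemma 1, it suffices to prove $\tau\ge\tau_{\rm com}$. By (5), some eigenvalue of $\Xi(\omega)$ has modulus at most $\sqrt{V(\omega)}$.

*Case 1: $\nu\ge\min(a,d)$.* We have $\xi_1\le\sqrt V$ at $\omega$, and $\xi_1>\sqrt V$ at all large frequencies. Since $[\omega,\infty)\subset\Omega$, the frequency $\bar\omega$ exists and $\bar\omega\ge\omega$. Lemmas 2 and 3 give

$$\tau\ge T(\omega)\ge T(\bar\omega)=t_1(\bar\omega)\ge\tau_{\rm com}.$$

This proves both the equality and the formula.

*Case 2: $\nu<\min(a,d)$.* Here $d\le\rho(\omega)<a$. By (9), $V$ decreases strictly from $+\infty$ to 0 on $\Omega=(0,\omega_0]$, and is negative beyond $\omega_0$.

Assume that $\tau<\tau_{\rm com}$. At any crossover, (4) gives

$$h+\beta<\tfrac12\big(\pi+\beta-\arctan(\omega\xi_k/d)\big)<\pi.$$

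Together with (8), this shows that every crossover $(k,\omega')$ satisfies

$$\omega'<\omega_\tau\quad\text{and}\quad\xi_k(\omega')<H(\omega'). \tag{11}$$

Let $k$ be the largest index with $\xi_k(\omega)\le\sqrt{V(\omega)}$. Then $\xi_k(\omega)^2\le V(\omega)$, so there is a crossover $(k,\omega_2)$ with $\omega_2\ge\omega$. The number $x_2=\xi_k(\omega_2)$ satisfies

$$x_2\ge\xi_k(\omega),\qquad|x_2|\le\sqrt{V(\omega)}.$$

By (11), $\omega\le\omega_2<\omega_\tau$. Hence (6) gives

$$\bar\xi\ge H(\omega). \tag{12}$$

If $k=n$, then $\bar\xi\le x_2<H(\omega_2)\le H(\omega)$, which contradicts (12).

If $k<n$, then $\xi_{k+1}(\omega)>\sqrt{V(\omega)}$. Lowering the frequency, we reach $\omega_1<\omega$ at which $x_1:=\xi_{k+1}(\omega_1)=\sqrt{V(\omega_1)}$. Thus

$$|x_2|<x_1\le\xi_{k+1}(\omega).$$

No eigenvalue of $\Xi(\omega)$ lies in $(x_2,x_1)$, so $(\Xi(\omega)-x_1I)(\Xi(\omega)-x_2I)\succeq0$. With (5), this gives

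$$(x_1+x_2)\bar\xi\le V(\omega)+x_1x_2.$$

Write $\omega^{-2}=\alpha_1\omega_1^{-2}+\alpha_2\omega_2^{-2}$ with $\alpha_i\ge0$ and $\alpha_1+\alpha_2=1$. By convexity of $V$,

$$V(\omega)+x_1x_2\le\alpha_1x_1^2+\alpha_2x_2^2+x_1x_2=(x_1+x_2)(\alpha_1x_1+\alpha_2x_2).$$

Since $x_1+x_2>0$, the inequalities (11) and the concavity of $H$ yield

$$\bar\xi\le\alpha_1x_1+\alpha_2x_2<\alpha_1H(\omega_1)+\alpha_2H(\omega_2)\le H(\omega).$$

This again contradicts (12). ∎

**Corollary 1.** Let $M=mI$. For iDroop, $\tau_{\rm rob}$ is the least value of

$$\frac1\omega\left(\pi+\arctan\frac{\nu\omega}{a\delta}-\arctan\frac\omega\delta-\arctan\frac{m\omega^2-\lambda_k}{d\omega}\right)$$

over all $k$ and all positive roots $y=\omega^2$ of the cubic

$$\big((my-\lambda_k)^2+d^2y\big)(y+\delta^2)=y(\nu^2y+a^2\delta^2).$$

It is infinite if there are no such roots. If $\nu\ge\min(a,d)$, only the largest positive root for $\lambda_n$ is needed.

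*Proof.* The eigenvalues of $\Xi$ are $m-\lambda_k/\omega^2$, and the cubic is the crossover equation. Apply Lemma 1 and Theorem 1. ∎

For static gains, Theorem 1 confirms that the common-delay formulas of [1, Theorem 3] hold for independent delays.

**Remark 1.** When $\nu<d<a$, any certificate that remains valid as lines are weakened, such as the scale-free test of [6], can be conservative by an unbounded factor. Take two buses of inertia $m$, and let $\rho(\omega_0)=d$.

If $\lambda_2>m\omega_0^2+a\omega_0$, only the zero Laplacian mode has a crossover. It occurs at $\omega<a/m$, so $\tau_{\rm rob}\ge(m/a)\arctan(\delta m/a)$. Weakening the line to $\lambda_2=m\omega_0^2$ creates a crossover at $\omega_0$ and gives $\tau_{\rm rob}\le\pi/\omega_0$, a bound independent of $m$.

**Remark 2.** Theorem 1 extends to buses with damping $f_id$ and controller $f_ic$, for arbitrary ratings $f_i>0$. As in [12], multiply the characteristic matrix on both sides by $\operatorname{diag}(f_i^{-1/2})$. The proof applies to the rescaled $M$ and $L$, since it only requires $L$ to be positive semidefinite with a simple zero eigenvalue.

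## IV. Joint Improvement of Performance and Robustness

In this section $M=mI$ and $a>d$. For a static gain $g>d$, let $\omega_g$ be the positive solution of $m\omega-\lambda_n/\omega=\sqrt{g^2-d^2}$. The margin of droop control is $\tau_{\rm DC}=\arccos(-d/a)/\omega_a$.

**Theorem 2.** Let $M=mI$ and $a>d$.

(i) If $\nu^*\ne a$, some iDroop controller with droop gain $a$ satisfies both $\|G_{\rm iDroop}\|_{H_2}<\|G_{\rm DC}\|_{H_2}$ and $\tau_{\rm rob}>\tau_{\rm DC}$. If $\nu^*>a$, one may take any $\nu\in(a,\nu^*]$ and any sufficiently large $\delta$. If $\nu^*<a$, one may take any $\nu\in[\nu^*,a)$ with $\nu>d$, and any sufficiently small $\delta$.

(ii) Every lead tuning satisfies $\tau_{\rm rob}<2\tau_{\rm DC}$. No constant smaller than 2 is valid for all parameters.

*Proof.* In all cases $\nu>d$. By Theorem 1, $\tau_{\rm rob}=T(\bar\omega)$, where

$$m\bar\omega-\lambda_n/\bar\omega=\sqrt{\rho(\bar\omega)^2-d^2}. \tag{13}$$

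The left side has derivative at least $m$, and $\rho$ lies between $a$ and $\nu$. Hence $\bar\omega$ lies between $\omega_a$ and $\omega_\nu$.

(i) The $H_2$ inequality is (2). Let $\nu>a$ and $\delta\to\infty$. Uniformly on $[\omega_a,\omega_\nu]$,

$$\rho=a+O(\delta^{-2}),\qquad-\frac\beta\omega=\frac{\nu-a}{a\delta}+O(\delta^{-3}).$$

Then (13) gives $\bar\omega=\omega_a+O(\delta^{-2})$, and therefore

$$\tau_{\rm rob}=\tau_{\rm DC}+\frac{\nu-a}{a\delta}+O(\delta^{-2}).$$

If $d<\nu<a$ and $\delta\to0$, then $c(j\omega)\to\nu$ uniformly on $[\omega_\nu,\omega_a]$. Thus $\tau_{\rm rob}\to\arccos(-d/\nu)/\omega_\nu>\tau_{\rm DC}$.

(ii) For $\nu>a$ we have $\bar\omega\ge\omega_a$, $\arccos(-d/\rho)\le\arccos(-d/a)$ and $-\beta<\pi/2<\arccos(-d/a)$. This gives the bound.

For sharpness, fix $m,d,a,\nu$, set $\delta=\sqrt{\nu\lambda_n/(am)}$, and let $\lambda_n\to\infty$. Both $\bar\omega$ and $\omega_a$ are asymptotic to $\sqrt{\lambda_n/m}$, so

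$$\liminf\frac{\tau_{\rm rob}}{\tau_{\rm DC}}\ge\frac{\pi/2+\arctan\sqrt{\nu/a}-\arctan\sqrt{a/\nu}}{\arccos(-d/a)}.$$

The right side tends to 2 as $\nu/a\to\infty$ and $d/a\to0$. ∎

When $\nu^*>a$, the $H_2$ optimal limit $\nu=\nu^*$, $\delta\to0$ does reduce the margin, as the formulas of [1] show. The joint improvement occurs between the two static limits. For large $\delta$, lead compensation adds phase of order $1/\delta$ but gain of order only $1/\delta^2$.

## V. Second Order Controllers

We now show that passivity of the controller is not enough for Theorem 1.

### A. Droop Control with a Resonant Term

For a small rational $\varepsilon>0$, let $M=mI$ and take

$$m=\varepsilon,\qquad d=1+\varepsilon,\qquad c(s)=1+\frac{10\varepsilon s}{s^2+\varepsilon s+1-3\varepsilon}. \tag{14}$$

Put $\Lambda=1/\varepsilon$. Let $\mathcal N$ be the set of connected networks whose nonzero Laplacian eigenvalues lie in $[\Lambda/2,\Lambda]$.

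*Common delays.* With $\zeta=(\omega^2-1+3\varepsilon)/(\varepsilon\omega)$,

$$c(j\omega)=1+\frac{10}{1+j\zeta},\qquad\rho^2=1+\frac{120}{1+\zeta^2}.$$

Thus $\operatorname{Re}c(j\omega)\ge1$, $\rho\le11$ and $c(j)=2-3j$. On $\Omega$ we have $|\zeta|\le\sqrt{60/\varepsilon}$, so $\Omega$ is a compact interval that shrinks to $\{1\}$ as $\varepsilon\to0$. For small $\varepsilon$,

$$m\omega<1\quad\text{and}\quad\lambda/\omega-m\omega>12\qquad(\omega\in\Omega,\ \lambda\ge\Lambda/2). \tag{15}$$

Hence only the zero Laplacian mode has crossovers. They solve $\rho^2=d^2+m^2\omega^2$, and exist by the intermediate value theorem. As $\varepsilon\to0$, they satisfy $\omega\to1$ and $\rho\to1$, and so $c(j\omega)\to1$. By (4), all networks in $\mathcal N$ have the same margin $\tau_{\rm com}=\tau_0$, and $\tau_0\to\pi$.

*Unequal delays.* On the compact set $\Omega_0=\{\omega:V(\omega)\ge m^2\}$, define

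$$\xi_\Lambda=m-\frac\Lambda{\omega^2},\qquad\sigma=-(m+\xi_\Lambda)>0,\qquad\xi^\circ=-\frac{V+m\xi_\Lambda}{\sigma}.$$

Suppose that $L\in\mathcal N$ and that (3) holds with point delays. Equality in (5), together with (15), shows that $\omega\in\Omega_0$. It also gives

$$e_2:=\omega^{-4}v^*L(\Lambda I-L)v=v^*(mI-\Xi)(\Xi-\xi_\Lambda I)v=\sigma(\xi^\circ-\bar\xi),$$

where $e_2\ge0$. Therefore (6) becomes

$$\rho e_1+\frac{\omega\sin(h+\beta)}\sigma\,e_2=\Phi(\omega,\tau,\xi^\circ). \tag{16}$$

The right side equals $A\sin h-B\cos h$, where

$$A=\omega\xi^\circ\cos\beta+d\sin\beta,\qquad B=\rho+d\cos\beta-\omega\xi^\circ\sin\beta.$$

Since $\xi^\circ=O(\varepsilon)$ uniformly, $B>0$ for small $\varepsilon$. The right side of (16) is thus negative for $\tau<\tau^\circ(\omega)$ and vanishes at $\tau=\tau^\circ(\omega)$, where

$$\tau^\circ(\omega)=\frac2\omega\operatorname{arccot}\frac AB\in\Big(0,\frac{2\pi}\omega\Big).$$

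Let $\tau_*$ be the minimum of $\tau^\circ$ on $\Omega_0$, attained at $\omega_*$. As $\varepsilon\to0$, we have $\tau^\circ(1)\to2\operatorname{arccot}(1/5)<0.88\pi$. We now fix a rational $\varepsilon$ small enough for all the statements above and for

$$\tau_*<0.9\,\tau_0,\qquad\omega\tau_*<\pi\quad\text{on }\Omega. \tag{17}$$

If $V(\omega)=m^2$, then $\xi^\circ=m$, and (8) shows that $\tau^\circ(\omega)$ is a crossing delay. It is then at least $\tau_0$. Consequently $V(\omega_*)>m^2$.

**Lemma 5.** There is a continuous function $p:\{\omega:V(\omega)>m^2\}\to(0,1)$, rational at rational $\omega$, with the following property. Suppose a set $S$ of buses, with indicator vector $\mathbf 1_S$, satisfies

$$|S|=p(\omega)n,\qquad L\mathbf 1_S=\Lambda\big(\mathbf 1_S-p(\omega)\mathbf 1\big).$$

Then $\tau_{\rm rob}\le\tau^\circ(\omega)$.

*Proof.* Put

$$Z_0=d+j\omega m,\quad Z_\Lambda=d+j\omega\xi_\Lambda,\quad K_0=c(j\omega),\quad K_1=K_0e^{-j\omega\tau^\circ},$$

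and let $z=-(d+j\omega\xi^\circ)$.

Since $m^2<V<\xi_\Lambda^2$, there is a probability distribution with positive masses on $\{m,\xi_\Lambda\}$ and second moment $V$. Its mean is $\xi^\circ$, and its variance is $V-(\xi^\circ)^2=(m-\xi^\circ)(\xi^\circ-\xi_\Lambda)>0$. Hence $z$ is interior to the segment $[-Z_0,-Z_\Lambda]$, and the product of its distances to the endpoints is $\rho^2-|z|^2>0$.

At $\tau=\tau^\circ$, the equation $\Phi=0$ reads $\operatorname{Re}(e^{j(h+\beta)}z)=\rho\cos h$. This places $z$ on the chord $[K_0,K_1]$ of the circle of radius $\rho$. The product of its distances to $K_0$ and $K_1$ is therefore also $\rho^2-|z|^2$.

The two segments are not collinear, because $\operatorname{Re}K_0>0$. By the converse of the intersecting chords theorem, their endpoints lie on one circle in alternating order. Their cross ratio is then negative, so a unique $p\in(0,1)$ satisfies

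$$(1-p)\frac{Z_0+K_0}{Z_\Lambda+K_0}+p\,\frac{Z_0+K_1}{Z_\Lambda+K_1}=0. \tag{18}$$

This $p$ is continuous in $\omega$. If $\omega$ is rational, so is $A/B$. Then $Z_0,Z_\Lambda,K_0,K_1\in\mathbb Q(j)$, and $p$ is rational.

Assign delay $\tau^\circ$ to the buses in $S$ and delay 0 to the others. Let $v_i=(Z_\Lambda+K_1)^{-1}$ on $S$ and $v_i=(Z_\Lambda+K_0)^{-1}$ elsewhere. With $\langle v\rangle=\mathbf 1^Tv/n$, we have $Lv=\Lambda(v-\langle v\rangle\mathbf 1)$. Every row of (3) then reads $1-(Z_\Lambda-Z_0)\langle v\rangle=0$, which is (18). ∎

In particular, $\tau_{\rm rob}<0.9\,\tau_{\rm com}$ for the uniform complete graph $L=\Lambda(I-\mathbf 1\mathbf 1^T/n)$ with suitable $n$.

### B. Hardness of the Delay Margin

In the *2-2 set splitting* problem one is given sets of four Boolean variables. A set is satisfied if exactly two of its variables are true. We use the following result of Spielman and Zhang [13, Lemma 3.2], which builds on Guruswami [14].

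There is $\gamma>0$ such that, among instances in which each variable occurs in at most three sets, it is NP-hard to distinguish the satisfiable ones from the *$\gamma$-unsatisfiable* ones. In the latter, every assignment violates at least a fraction $\gamma$ of the sets.

**Theorem 3 (Hardness at second order).** For the fixed identical buses and the fixed second order controller (14), there are constants $0<\tau'<\tau''\le\tau_0$ such that it is NP-hard to distinguish $\tau_{\rm rob}\le\tau'$ from $\tau_{\rm rob}\ge\tau''$ for networks in $\mathcal N$ with rational line weights. All these networks have $\tau_{\rm com}=\tau_0$.

*Proof.* Fix a rational $p_0>0$ with $p_0<p(\omega_*)<1-p_0$.

*Step 1: the network.* Let $p\in[p_0,1-p_0]$ be rational. Take an instance with $N$ variables, each occurring in one to three sets. It has between $N/4$ and $3N/4$ sets. By taking disjoint copies, we may assume that $N$ is at least the denominator of $p$. Choose an integer $n\in[2N/p_0,3N/p_0]$ for which $pn$ is an integer.

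Introduce one bus for each variable and a partner bus for each of these. Divide the remaining buses into pools $U_0$ and $U_1$ of sizes $(1-p)n-N$ and $pn-N$. Both sizes are at least $N$. A *block* is either a set of the instance or a pair formed by a variable and its partner. Define

$$b=\frac{\mathbf 1_{U_0}}{2|U_0|}+\frac{\mathbf 1_{U_1}}{2|U_1|},\qquad g_Y=\frac{\mathbf 1_Y}{|Y|}-b,\qquad W=\sum_{\text{blocks }Y}g_Yg_Y^T.$$

Then $W\succeq0$ and $W\mathbf 1=0$. There are at most $2N$ blocks, $\|b\|^2\le1/(2N)$, and $\sum_{Y\ni i}|Y|^{-1}\le5/4$ for each bus $i$. It follows that $\|W\|\le2\cdot\frac54+4N\|b\|^2\le5$, and that every entry of $W$ is at least $-1/N\ge-3/(p_0n)$. Set

$$L=\Lambda\Big(I-\frac{\mathbf 1\mathbf 1^T}n\Big)-\eta W,\qquad\eta=\frac{\Lambda p_0}{10}.$$

This matrix has zero row sums and negative off-diagonal entries, and its nonzero eigenvalues lie in $[\Lambda/2,\Lambda]$. Thus $L\in\mathcal N$. For fixed $p$, the construction takes polynomial time.

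*Step 2: unsatisfiable instances.* We claim that there is $\tau''\in(\tau_*,\tau_0]$, independent of $p\in[p_0,1-p_0]$, such that every $\gamma$-unsatisfiable instance gives $\tau_{\rm rob}\ge\tau''$.

Suppose not. By Lemma 1 there is a sequence of such networks, with point delays $\tau_i\in[0,\tau]$, where $\tau\downarrow\tau_*$, and with unit solutions $v$ of (3). We pass to subsequences freely, and assume that $\omega\in\Omega_0$ converges. All limits below are along this sequence, and vector errors are in the Euclidean norm.

By (17), $h$ eventually lies in a compact subset of $(0,\pi/2)$, so $e_1\ge0$. The inequality $\tau\ge T(\omega)$ gives $2h+\beta>\pi/2$. Since $|\beta|$ is bounded away from $\pi/2$ on $\Omega$, the factor $\sin(h+\beta)$ is bounded below by a positive constant. The right side of (16) is nonpositive at $\tau=\tau_*$. Therefore $e_1\to0$ and $e_2\to0$.

The matrices $L$ and $W$ commute, and $L(\Lambda I-L)=\eta LW\succeq\frac12\eta\Lambda W$. Hence $v^*Wv\to0$ and $Wv\to0$. With $Z_0$, $Z_\Lambda$ and $\langle v\rangle$ as in Lemma 5, equation (3) now gives

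$$v=\langle v\rangle\big(f(\tau_i)\big)_{i=1}^n+o(1),\qquad f(t)=\frac{Z_\Lambda-Z_0}{Z_\Lambda+c(j\omega)e^{-j\omega t}}.$$

By (15), $f$ is uniformly Lipschitz, and $|f|$ is bounded above and away from zero. Thus $n|\langle v\rangle|^2$ is also bounded above and away from zero.

The integrand in $e_1$ is bounded, and is at least a constant times $\min(t,\tau-t)$. So $e_1\to0$ implies $\sum_i\min(\tau_i,\tau-\tau_i)=o(n)$. With $S=\{i:\tau_i>\tau/2\}$, we obtain

$$v=\langle v\rangle\big[f(0)\mathbf 1+(f(\tau)-f(0))\mathbf 1_S\big]+o(1). \tag{19}$$

The difference $f(\tau)-f(0)$ stays away from zero. Using $W\mathbf 1=0$ and $v^*Wv\to0$, we conclude that

$$\mathbf 1_S^TW\mathbf 1_S=\sum_Y\Big(\frac{|S\cap Y|}{|Y|}-\psi\Big)^2=o(n),\qquad\psi:=b^T\mathbf 1_S. \tag{20}$$

Since $N\ge p_0n/3$, the pair blocks force $\psi$ to tend to $0$, $1/2$ or $1$ along a subsequence. The limit $1/2$ is impossible, because at least $\gamma N/4$ sets of the instance have $|S\cap Y|\ne2$. If $\psi\to0$, then $S$ contains $o(n)$ pool buses by the definition of $\psi$, and meets $o(n)$ pairs by (20). Hence $|S|/n\to0$. Likewise, $\psi\to1$ gives $|S|/n\to1$.

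Averaging the entries of (19) and dividing by $\langle v\rangle$ now shows that $f(0)\to1$ or $f(\tau)\to1$. At the limiting frequency, $Z_0+c(j\omega)e^{-j\omega t}=0$ for $t=0$ or $t=\tau_*$. A common delay below $\tau_0$ therefore gives a solution of (3) proportional to $\mathbf 1$. This contradicts $\tau_{\rm com}=\tau_0$ and proves the claim.

*Step 3: satisfiable instances.* Fix a rational $\hat\omega$ so close to $\omega_*$ that

$$V(\hat\omega)>m^2,\qquad p:=p(\hat\omega)\in[p_0,1-p_0],\qquad\tau':=\tau^\circ(\hat\omega)<\tau''.$$

Use this $p$ in Step 1. Given a satisfying assignment, let $S$ consist of $U_1$, the true variables and the partners of the false variables. Then $|S|=pn$, and $g_Y^T\mathbf 1_S=\frac12-\frac12=0$ for every block. Hence $L\mathbf 1_S=\Lambda(\mathbf 1_S-p\mathbf 1)$, and Lemma 5 gives $\tau_{\rm rob}\le\tau'$. ∎

## VI. Conclusions and Future Works

In a swing network with common damping and a common iDroop controller, testing one common delay certifies all smaller time-invariant delays at all buses, whatever the topology and inertias. For identical buses with droop gain above the damping, the resulting formula shows that droop control can be improved in both frequency variance and delay margin, unless its gain is already $H_2$ optimal. One passive resonant term in the controller can invalidate the common-delay test and make the true margin NP-hard to approximate.

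Our proofs do not cover time-varying delays, turbine dynamics, or controllers that are not proportional to the local damping. It also remains open to characterize all controllers for which equal delays are the worst case.

## References

[1] Y. Jiang, R. Pates and E. Mallada, "Performance tradeoffs of dynamically controlled grid-connected inverters in low inertia power systems," arXiv:1705.00547, 2017.

[2] E. Mallada, "iDroop: A dynamic droop controller to decouple power grid's steady-state and dynamic performance," arXiv:1612.05804, 2016.

[3] R. Pates and E. Mallada, "Damping, inertia, and delay robustness trade-offs in power systems," in *Proc. MTNS*, 2018.

[4] R. Börner, P. Schultz, B. Ünzelmann, D. Wang, F. Hellmann and J. Kurths, "Delay master stability of inertial oscillator networks," arXiv:1911.09730, 2019.

[5] U. Münz, A. Papachristodoulou and F. Allgöwer, "Delay robustness in consensus problems," *Automatica*, vol. 46, 2010.

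[6] R. Pates and E. Mallada, "Robust scale-free synthesis for frequency control in power systems," arXiv:1804.00729, 2018.

[7] P.-A. Bliman and G. Ferrari-Trecate, "Average consensus problems in networks of agents with delayed communications," *Automatica*, vol. 44, 2008.

[8] O. Toker and H. Özbay, "Complexity issues in robust stability of linear delay-differential systems," *Math. Control Signals Systems*, vol. 9, 1996.

[9] C. V. Hollot and F. Yang, "Robust stabilization of interval plants using lead or lag compensators," *Systems & Control Letters*, vol. 14, 1990.

[10] A. Rantzer, "Stability conditions for polytopes of polynomials," *IEEE Trans. Automatic Control*, vol. 37, 1992.

[11] H. Wielandt, "On eigenvalues of sums of normal matrices," *Pacific J. Math.*, vol. 5, 1955.

[12] Y. Jiang, R. Pates and E. Mallada, "Dynamic droop control in low-inertia power systems," arXiv:1908.10983, 2019.

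[13] D. A. Spielman and P. Zhang, "Hardness results for Weaver's discrepancy problem," in *Proc. APPROX/RANDOM*, 2022, arXiv:2205.01482.

[14] V. Guruswami, "Inapproximability results for set splitting and satisfiability problems with no mixed clauses," *Algorithmica*, vol. 38, 2004.
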